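# Sharp bounds for approximate common fixed points of almost commuting nonexpansive mappings in uniformly convex spaces of power type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for a common solution of two variational inequalities presuppose that one exists. We determine how badly this can fail when the underlying nonexpansive mappings commute up to a uniform error $\delta$. The domain is either a convex subset of a uniformly convex Banach space of power type $q$, or a Hadamard space, for which $q=2$. Two such mappings with fixed points at distance $D$ have a common $O(\sqrt{\delta D})$-fixed point. On a domain of diameter $D$, a family of any cardinality has a common $O((\delta D^q)^{1/(q+1)})$-fixed point. The first exponent is optimal on the line, and the second is optimal in $\ell_q$. For $m\ge2$ mappings and $\delta\le D$, the worst case over Hadamard spaces of diameter at most $D$ has exact order $\min\{m^{1/4}(\delta D)^{1/2},(\delta D^2)^{1/3}\}$, and it occurs in Euclidean space. As an application, we bound the least joint residual of two solvable monotone variational inequalities on an affine set, with Lipschitz $C^1$ operators, in terms of their Lie bracket and the distance between their solutions.

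**Keywords:** Nonexpansive mappings; common fixed point; almost commuting mappings; variational inequality; uniform convexity; Hadamard spaces

**2020 Mathematics Subject Classifications:** 47H10; 47H09; 47H05; 49J40

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space. Given a nonempty closed convex set $E\subset\mathcal H$ and a mapping $A:E\to\mathcal H$, the variational inequality problem (VIP) asks for $x^*\in E$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\text{for all }x\in E.$$

We write $\Omega_A$ for its solution set. If $A$ is inverse strongly monotone and $\gamma>0$ is small, then $\Omega_A$ is the fixed point set of the nonexpansive mapping $P_E(I-\gamma A)$. A common solution of two such VIPs is therefore a common fixed point of two nonexpansive mappings $S$ and $R$.

In 2000, Moudafi [13] used a contraction $\Theta$ to obtain strong convergence to a fixed point of one mapping. In 2010, Qin et al. [15] treated a pair by anchoring a convex combination of $S$ and $R$. In 2025, Ram et al. [16] combined these devices with inertia:

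$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j).\end{cases}\tag{1}$$

They proved strong convergence on a closed affine set, under conditions on the parameters and the hypothesis

$$Fix(S)\cap Fix(R)\ne\emptyset.\tag{2}$$

A pair of VIPs is overdetermined, so an arbitrarily small change in the data can destroy (2). Without (2), one usually studies a combined problem. Bauschke et al. [3] and Sipoş [18] considered approximate fixed points of compositions, and Combettes and Woodstock [7] relaxed inconsistent equations to a single VIP. However, a solution of a combined problem may be poor for the individual mappings; see Example 4.3.

The classical sufficient condition for (2) is commutativity. In 1963, DeMarr [8] obtained a common fixed point for commuting nonexpansive mappings of a compact convex set. In 1965, Browder [4] did so on bounded closed convex subsets of uniformly convex spaces, and Bruck [5] later weakened the geometric assumptions. Exact commutativity is as fragile as (2), but its approximate form survives perturbation. We call a family $\mathcal T$ of nonexpansive self-mappings of a metric space $(E,d)$ **$\delta$-commuting** if

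$$d(STx,TSx)\le\delta\quad\text{for all }x\in E\text{ and }S,T\in\mathcal T.$$

We measure its inconsistency by

$$\varepsilon(\mathcal T)=\inf_{x\in E}\ \sup_{T\in\mathcal T}d(x,Tx).$$

For a fixed number of mappings on bounded sets, Browder's theorem applied in an ultrapower shows that $\varepsilon(\mathcal T)\to0$ as $\delta\to0$. This gives no rate, and we know of no published one. Nor can one count on first correcting the mappings so that they commute. Voiculescu [20] showed that this cannot be done for unitary matrices, uniformly in the dimension.

**Question 1.1.** How large can $\varepsilon(\mathcal T)$ be for a $\delta$-commuting family, and how does the answer depend on the number of mappings?

Let $E$ be a convex subset of a $q$-uniformly convex Banach space, or a Hadamard space with $q=2$. We prove the following, with constants $C$ that depend only on the convexity parameters.

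1. If $S$ and $R$ are $\delta$-commuting and each has a fixed point, then
$$\varepsilon(\{S,R\})\le C\sqrt{\delta\operatorname{dist}(Fix(S),Fix(R))}.$$
The set $E$ may be unbounded. The exponent $1/2$ is optimal already on an interval.
2. If $\operatorname{diam}E\le D$, then every $\delta$-commuting family, finite or infinite, satisfies $\varepsilon(\mathcal T)\le C(\delta D^q)^{1/(q+1)}$. In $L^p[0,1]$ with $1<p<\infty$, the resulting exponent $1/(1+\max\{2,p\})$ is optimal.
3. If $E$ is a Hadamard space of diameter at most $D$, for instance a bounded closed convex subset of $\mathcal H$, then $m$ such mappings satisfy
$$\varepsilon(\mathcal T)\le C\min\{m^{1/4}(\delta D)^{1/2},(\delta D^2)^{1/3}\}.$$
For all $m\ge2$ and $\delta\le D$, affine examples in Euclidean space attain this order.

The exponent $1/2$ is exactly what permits a passage from mappings to vector fields. For monotone Lipschitz $C^1$ operators $A,B$ on $\mathcal H$ with zeros $x_A,x_B$ and bounded Lie bracket, we obtain

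$$\inf_x\max\{\|Ax\|,\|Bx\|\}^2\le C\,\|x_A-x_B\|\,\sup_x\|B'(x)Ax-A'(x)Bx\|,$$

where $C$ is absolute.

Several of our tools are classical. That a nonexpansive mapping is nearly affine where it nearly preserves distances underlies the ergodic theorems of Baillon [1] and Bruck [6]. Barycentres built recursively from midpoints appear in [11]. We use Enflo's product inequality [10] and Dixmier's construction of means [9]. We also use Pisier's martingale inequality [14], whose nonlinear form was exploited in [12]. The new steps are the reduction of an almost invariant distribution to a single point (Theorem 3.1), the halving of time scales without a multiplicative loss (Theorem 3.2), and the random insertion argument in Theorem 3.5.

Section 2 collects definitions and lemmas. Section 3 contains the main results and their application to VIPs. Section 4 gives the examples that establish sharpness, and Section 5 concludes.

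## 2. Preliminaries

Fix $q\ge2$ and $0<c\le1/4$, and put $\kappa=1/(q+1)$. We call a nonempty metric space $(E,d)$ **$q$-convex** if each pair $x,y$ is assigned a metric midpoint $x\#y$ such that

$$d(x\#y,x'\#y')\le\tfrac12d(x,x')+\tfrac12d(y,y'),\tag{3}$$

$$d(z,x\#y)^q\le\tfrac12d(z,x)^q+\tfrac12d(z,y)^q-c\,d(x,y)^q.\tag{4}$$

There are two main classes of examples.

(i) A Banach space is *$q$-uniformly convex* if (4) holds with $x\#y=(x+y)/2$. Its convex subsets are then $q$-convex. For $L^p$ with $1<p<\infty$, one may take $q=\max\{2,p\}$; see [2].

(ii) A *Hadamard space* is a complete metric space with midpoints satisfying (4) with $q=2$ and $c=1/4$. Such a space also satisfies (3) [19, Section 2]. Closed convex subsets of $\mathcal H$ are Hadamard spaces.

The letter $C$ denotes a constant that depends only on $q$ and $c$ and may change from line to line. We take $\delta,D>0$, since the degenerate cases follow by letting them decrease to zero. A *word* of length $k$ is a composition of $k$ members of $\mathcal T$.

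A *mean* on a set $\Xi$ is a positive linear functional $\mathbb M$ on the bounded real functions on $\Xi$, with $\mathbb M1=1$. It satisfies $\mathbb Mg\le(\mathbb Mg^q)^{1/q}$ for $g\ge0$. A **cloud** is a mapping $X:\Xi\to E$ with bounded range, together with a mean on $\Xi$. Its *spread* is

$$\sigma(X)=\big(\mathbb M_\xi\mathbb M_{\xi'}\,d(X(\xi),X(\xi'))^q\big)^{1/q}.$$

The cloud is **$\eta$-invariant** under $\mathcal T$ if, for each $T\in\mathcal T$, there is a mean-preserving mapping $\tau_T:\Xi\to\Xi$ with

$$\mathbb M\,d(TX,X\circ\tau_T)\le\eta.$$

A random point on a finite probability space is a cloud. We never interchange the order of two general means.

**Lemma 2.1.** *Let $\mathcal T$ be $\delta$-commuting, and let $U,W$ be words of lengths $k,l$. Then*

$$d(UWx,WUx)\le kl\delta,\qquad d(UWx,Wx)\le d(Ux,x)+kl\delta.$$

**Proof.** One passes from $UW$ to $WU$ by $kl$ exchanges of adjacent letters. By nonexpansiveness, each exchange moves the value by at most $\delta$. The second estimate follows because $d(WUx,Wx)\le d(Ux,x)$. ∎

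**Lemma 2.2.** *If $T$ is a nonexpansive self-mapping of a $q$-convex space, then*

$$c\,d\big(T(x\#y),Tx\#Ty\big)^q\le d(x,y)^q-d(Tx,Ty)^q.$$

**Proof.** Put $u=T(x\#y)$, $w=Tx\#Ty$, $a=d(x,y)/2$ and $b=d(Tx,Ty)/2$. By (4), both $d(Tx,u\#w)^q$ and $d(Ty,u\#w)^q$ are at most $\frac12a^q+\frac12b^q-c\,d(u,w)^q$. By the triangle inequality, one of them is at least $b^q$. Hence $c\,d(u,w)^q\le\frac12(a^q-b^q)$. ∎

**Lemma 2.3.** *Let $E$ be $q$-convex, and let $\xi=(\xi_1,\dots,\xi_m)$ have independent, finitely valued coordinates. Suppose that changing one coordinate moves $f(\xi)\in E$ by at most $\lambda$. Then $\sigma(f)^q\le\Lambda\lambda^q$, where*

$$\Lambda=m^q\ \text{ in general},\qquad\Lambda=m\ \text{ if }E\text{ is a Hadamard space}.\tag{5}$$

**Proof.** The general bound follows from the triangle inequality. In a Hadamard space, put $w=x_1\#x_3$ and apply (4) to the right side of $d(x_2,x_4)^2\le2d(x_2,w)^2+2d(x_4,w)^2$. This gives

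$$d(x_1,x_3)^2+d(x_2,x_4)^2\le d(x_1,x_2)^2+d(x_2,x_3)^2+d(x_3,x_4)^2+d(x_4,x_1)^2.$$

Let $\xi'$ be an independent copy of $\xi$. Let $\xi^J$ take its coordinates in $J$ from $\xi'$ and the others from $\xi$, and put $\Delta(J)=\mathbb E\,d(f(\xi),f(\xi^J))^2$. For disjoint $J,K$, apply the last inequality to $f(\xi),f(\xi^J),f(\xi^{J\cup K}),f(\xi^K)$. We obtain $\Delta(J\cup K)\le\Delta(J)+\Delta(K)$. Therefore $\sigma(f)^2=\Delta(\{1,\dots,m\})\le m\lambda^2$. ∎

**Lemma 2.4.** *If $a,a'$ are independent, identically distributed, finitely valued vectors in a $q$-uniformly convex Banach space, then*

$$\|\mathbb Ea\|^q\le\mathbb E\Big\|\frac{a+a'}2\Big\|^q\le\mathbb E\|a\|^q-c\,\mathbb E\|a-\mathbb Ea\|^q.$$

**Proof.** Use (4) with $z=0$, together with Jensen's inequality. ∎

**Lemma 2.5 ([19, Sections 4 and 6]).** *Let $Y,Y'$ be finitely valued random points of a Hadamard space, defined on one probability space. The function $z\mapsto\mathbb E\,d(Y,z)^2$ has a unique minimizer $b(Y)$. If $V(Y)$ denotes its minimum value, then*

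$$\mathbb E\,d(Y,z)^2\ge V(Y)+d(b(Y),z)^2\quad\text{for all }z,\tag{6}$$

$$d(b(Y),b(Y'))\le\mathbb E\,d(Y,Y').\tag{7}$$

For nonexpansive $T$, applying (6) to $TY$ with $z=Tb(Y)$ gives

$$d(Tb(Y),b(TY))^2\le V(Y)-V(TY).\tag{8}$$

## 3. Main results

**Algorithm 1.** Let $\mathcal T$ be a $\delta$-commuting family on a $q$-convex space.

*Initialization.* Take a cloud $X_0$ and a number $\sigma_0>0$ with $\sigma(X_0)\le\sigma_0$. Put $\sigma_j=(1-2c)^{j/q}\sigma_0$ and $h_j=(\delta\sigma_j^q)^\kappa$.

*Iterative step.* Given $X_j$ on $(\Xi,\mathbb M)$:

(a) Start from $Y=X_j$. As long as some $T\in\mathcal T$ satisfies $\sigma(Y)^q-\sigma(TY)^q>h_j^q$, replace $Y$ by $TY$.

(b) Define $X_{j+1}(\xi,\xi')=Y(\xi)\#Y(\xi')$ on $\Xi\times\Xi$, with the mean $\mathbb M_\xi\mathbb M_{\xi'}$.

**Theorem 3.1.** *Let $\mathcal T$ be a $\delta$-commuting family on a $q$-convex space. If some cloud of spread at most $\sigma_0$ is $\eta$-invariant under $\mathcal T$, then*

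$$\varepsilon(\mathcal T)\le\eta+C(\delta\sigma_0^q)^\kappa.$$

**Proof.** Run Algorithm 1 from this cloud. Put $\eta_0=\eta$ and $\eta_{j+1}=\eta_j+(1+c^{-1/q})h_j$. We show by induction that $\sigma(X_j)\le\sigma_j$ and that $X_j$ is $\eta_j$-invariant.

Suppose this holds for $j$. Step (a) stops after $l\le\sigma_j^q/h_j^q$ replacements, so $l\delta\le h_j$. Then $Y=WX_j$ for a word $W$ of length $l$, and Lemma 2.1 gives

$$\mathbb M\,d(TY,Y\circ\tau_T)\le l\delta+\mathbb M\,d(TX_j,X_j\circ\tau_T)\le\eta_j+h_j.\tag{9}$$

By the stopping rule and Lemma 2.2, every $T\in\mathcal T$ satisfies

$$\mathbb M_\xi\mathbb M_{\xi'}\,d\big(TX_{j+1}(\xi,\xi'),TY(\xi)\#TY(\xi')\big)\le c^{-1/q}h_j.\tag{10}$$

The mapping $\tau_T\times\tau_T$ preserves the iterated mean. Thus (3), (9) and (10) show that $X_{j+1}$ is $\eta_{j+1}$-invariant.

Next write $y_r=Y(\xi_r)$. Two applications of (4) give

$$d(y_1\#y_2,y_3\#y_4)^q\le\frac14\sum_{r=1}^2\sum_{t=3}^4d(y_r,y_t)^q-c\,d(y_1,y_2)^q-c\,d(y_3,y_4)^q.$$

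Under $\mathbb M_{\xi_1}\mathbb M_{\xi_2}\mathbb M_{\xi_3}\mathbb M_{\xi_4}$, each $d(y_r,y_t)^q$ with $r<t$ has mean $\sigma(Y)^q$. Hence $\sigma(X_{j+1})^q\le(1-2c)\sigma(Y)^q\le\sigma_{j+1}^q$. This completes the induction.

For each $j$, some value $x$ of $X_j$ satisfies $\mathbb M\,d(x,X_j)\le2\sigma_j$. For every $T\in\mathcal T$,

$$d(Tx,x)\le\mathbb M\big[d(Tx,TX_j)+d(TX_j,X_j\circ\tau_T)+d(X_j\circ\tau_T,x)\big]\le\eta_j+4\sigma_j.$$

The numbers $h_j$ decrease geometrically, so $\eta_j\le\eta+Ch_0$. Since $\sigma_j\to0$, the result follows. ∎

The coefficient of $\eta$ in Theorem 3.1 is exactly one. This allows the theorem to be used at arbitrarily many time scales in succession.

**Theorem 3.2.** *Let $\mathcal T=\{T_1,\dots,T_m\}$ be $\delta$-commuting on a $q$-convex space, and let $\Lambda$ be as in (5). Put $\mathcal T_n=\{T_i^k:1\le i\le m,\ 1\le k\le n\}$. If $n$ is a power of two, then*

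$$\varepsilon(\mathcal T)\le C\Big(\frac{\varepsilon(\mathcal T_n)}n+\Lambda n\delta\Big).$$

**Proof.** Write $\rho_n=\varepsilon(\mathcal T_n)/n$. Let $n$ be even and $\rho>\rho_n$. Choose $x$ with $d(T_i^kx,x)\le n\rho$ for all $i$ and all $k\le n$. For nonnegative integer vectors $\xi$, put

$$f(\xi)=T_1^{\xi_1}\cdots T_m^{\xi_m}x.$$

Let $\Xi=\{0,\dots,n-1\}^m$, and let $e_i$ be the unit vectors. For $\xi\in\Xi$ and $k\le n$, Lemma 2.1 gives

$$d(f(\xi+ke_i),f(\xi))\le n\big(\rho+(m-i)n\delta\big),\tag{11}$$

$$d(T_i^kf(\xi),f(\xi+ke_i))\le k(i-1)n\delta.\tag{12}$$

Regard $f$ as a cloud on $\Xi$ with the uniform probability. Put $w=\Lambda n\delta$ and $a=\rho+w$. Since $\Lambda\ge m$, inequality (11) and Lemma 2.3 give $\sigma(f)^q\le\Lambda(na)^q$.

Let $\tau$ add $k$ to the $i$th coordinate modulo $n$. This mapping preserves the probability. The vector $\xi+ke_i$ equals $\tau\xi+ne_i$ with probability $k/n$, and equals $\tau\xi$ otherwise. By (11) and (12),

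$$\mathbb E\,d(T_i^kf(\xi),f(\tau\xi))\le k(i-1)n\delta+k\big(\rho+(m-i)n\delta\big)\le ka.$$

So $f$ is $(na/2)$-invariant under $\mathcal T_{n/2}$. This family is $n^2\delta$-commuting by Lemma 2.1. Theorem 3.1 now yields

$$\frac n2\rho_{n/2}\le\frac{na}2+C\big(n^2\delta\,\Lambda n^qa^q\big)^\kappa=\frac{na}2+Cn\,w^\kappa a^{1-\kappa}.$$

Thus $\rho_{n/2}\le a\,(1+C(w/a)^\kappa)$. Raise this to the power $\kappa$, and use $(1+t)^\kappa\le1+t$ and $a^\kappa\le\rho^\kappa+w^\kappa$. Letting $\rho$ decrease to $\rho_n$, we obtain

$$\rho_{n/2}^\kappa\le\rho_n^\kappa+C(\Lambda n\delta)^\kappa.$$

Sum this inequality over $n,n/2,\dots,2$. The errors form a geometric series, so $\rho_1^\kappa\le\rho_n^\kappa+C(\Lambda n\delta)^\kappa$. Since $\rho_1=\varepsilon(\mathcal T)$, this proves the theorem. ∎

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that some $o\in E$ satisfies $d(T_i^ko,o)\le D$ for all $i$ and $k$. Then $\varepsilon(\mathcal T)\le C\sqrt{\Lambda\delta D}$.*

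**Proof.** We have $\varepsilon(\mathcal T_n)\le D$ for every $n$. This suffices if $D\le\Lambda\delta$. Otherwise, apply Theorem 3.2 with the power of two satisfying $n\le\sqrt{D/(\Lambda\delta)}<2n$. ∎

**Corollary 3.4.** *If $S,R$ are $\delta$-commuting on a $q$-convex space and each has a fixed point, then*

$$\varepsilon(\{S,R\})\le C\sqrt{\delta\operatorname{dist}(Fix(S),Fix(R))}.$$

**Proof.** For $o\in Fix(S)$ and $o'\in Fix(R)$, we have $S^ko=o$ and $d(R^ko,o)\le2d(o,o')$. Apply Corollary 3.3 and take the infimum over $o$ and $o'$. ∎

We now remove the dependence on the number of mappings.

**Theorem 3.5.** *Let $E$ be a nonempty convex subset of a $q$-uniformly convex Banach space, or a Hadamard space with $q=2$. Suppose that $\operatorname{diam}E\le D$. Then every $\delta$-commuting family $\mathcal T$ on $E$, of any cardinality, satisfies*

$$\varepsilon(\mathcal T)\le C(\delta D^q)^{1/(q+1)}.$$

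**Proof.** We may assume that $\delta\le D$. Put $n=\lceil(D/\delta)^{q/(q+1)}\rceil$ and $h=Dn^{-1/q}+n\delta$, so that $h\le3(\delta D^q)^\kappa$.

Fix $T_1,\dots,T_m\in\mathcal T$ and a probability vector $p=(p_1,\dots,p_m)$. We first prove that

$$\inf_E\Phi\le Ch,\qquad\text{where }\ \Phi(x)=\Big(\sum_ip_i\,d(x,T_ix)^q\Big)^{1/q}.\tag{13}$$

Put $T_0=I$ and fix $x\in E$. Take the following independent random variables:

- an index $i$ with law $p$;
- an integer $k$ uniform on $\{1,\dots,n\}$;
- an integer $s$ uniform on $\{n,\dots,2n-1\}$;
- letters $\zeta_1,\dots,\zeta_{2n}$, each equal to $0$ with probability $1/2$ and to $j\ge1$ with probability $p_j/2$.

Put $X_t=T_{\zeta_t}\cdots T_{\zeta_1}x$. For $0\le j\le m$, let $Y_j$ be $X_s$ with the letter $\zeta_k$ replaced by $j$. In particular, $X_s=Y_{\zeta_k}$. Lemma 2.1 gives

$$d(T_iY_0,Y_i)\le2n\delta,\qquad d(Y_0,T_iY_0)\le d(x,T_ix)+2n\delta.\tag{14}$$

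We call $\zeta_{k+1},\dots,\zeta_n$ the *inner* letters. We write $\mathbb E_{k,s}$ for expectation with $k$ and $s$ fixed, and $N(\cdot)$ for the $L^q$ norm over all the variables. For fixed $k,s$, the event

$$G=\{\zeta_k=0,\ \zeta_{s+1}\ne0\}$$

has probability $1/4$. Conditionally on $G$, the letter $\zeta_{s+1}$ has law $p$, and the letters other than $\zeta_k,\zeta_{s+1}$ keep their law.

*Step 1: proof of (13) in a Banach space.* A bar denotes expectation over the inner letters. A prime means that the inner letters are replaced by independent copies. Put

$$z=\tfrac12(Y_0+Y_0'),\qquad a=Y_0-T_iY_0,\qquad r=\tfrac12(T_iY_0+T_iY_0')-T_iz.$$

Then $z-T_iz=\frac12(a+a')+r$.

To estimate $r$, put $v(k,s)=\mathbb E_{k,s}\|X_s-X_s'\|^q\in[0,D^q]$, and use the same definition for $s=2n$. The difference $v(k,s)-v(k,s+1)$ is the expectation of a nonnegative quantity. Restricting this expectation to $G$ and using Lemma 2.2, we get

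$$v(k,s)-v(k,s+1)\ge\frac c4\,\mathbb E_{k,s}\|r\|^q.$$

The sum over $s$ telescopes, so $N(r)\le CDn^{-1/q}$.

To estimate $\bar a$, fix $s$. For $0\le t\le n$, let $M_t$ be the expectation of $X_s$ over $\zeta_{t+1},\dots,\zeta_n$. Apply Lemma 2.4 to $M_t-x$ as a function of $\zeta_t$, and sum over $t$:

$$c\sum_{t=1}^n\mathbb E\|M_t-M_{t-1}\|^q\le\mathbb E\|M_n-x\|^q\le D^q.$$

Now $M_k=\bar Y_{\zeta_k}$, while $M_{k-1}$ does not depend on $\zeta_k$. Hence

$$\begin{aligned}\mathbb E_{k,s}\|\bar Y_0-\bar Y_i\|^q&\le2^{q-1}\mathbb E_{k,s}\big(\|\bar Y_0-M_{k-1}\|^q+\|\bar Y_i-M_{k-1}\|^q\big)\\&=2^q\,\mathbb E_{k,s}\|M_k-M_{k-1}\|^q.\end{aligned}$$

Averaging over $k$ and $s$ gives $N(\bar Y_0-\bar Y_i)\le CDn^{-1/q}$. Together with (14), this yields

$$N(\bar a)\le Ch,\qquad N(a)\le\Phi(x)+2n\delta.$$

Applying Lemma 2.4 to the inner letters gives

$$N\big(\tfrac12(a+a')\big)^q\le N(a)^q-c\,N(a-\bar a)^q.$$

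Put $\vartheta=(1-c2^{-q})^{1/q}<1$. If $N(\bar a)\le N(a)/2$, the right side is at most $\vartheta^qN(a)^q$. Otherwise it is at most $(2N(\bar a))^q$. Since $z\in E$ is independent of $i$, we obtain

$$\inf_E\Phi\le N(z-T_iz)\le\vartheta N(a)+2N(\bar a)+N(r)\le\vartheta\Phi(x)+Ch.$$

Taking the infimum over $x$ proves (13).

*Step 2: proof of (13) in a Hadamard space.* Let $b$ and $V$ be taken over the inner letters, with the other variables frozen, and put $z=b(Y_0)$. For $0\le k\le n\le s\le2n$, put $v(k,s)=\mathbb E_{k,s}V(X_s)\in[0,D^2]$. Using (8) and restricting to $G$, we get

$$v(k,s)-v(k,s+1)\ge\tfrac14\,\mathbb E_{k,s}\,d(T_iz,b(T_iY_0))^2.\tag{15}$$

Let $u$ be the barycentre of $X_s$ over $\zeta_k,\dots,\zeta_n$. Applying (6) to the inner letters at the point $u$ gives

$$\begin{aligned}v(k-1,s)-v(k,s)&\ge\tfrac12\,\mathbb E_{k,s}\big[d(b(Y_0),u)^2+d(b(Y_i),u)^2\big]\\&\ge\tfrac14\,\mathbb E_{k,s}\,d(b(Y_i),z)^2.\end{aligned}\tag{16}$$

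Also $d(b(T_iY_0),b(Y_i))\le2n\delta$, by (7) and (14). Average (15) and (16) over $k$ and $s$. Both left sides telescope, and the triangle inequality gives

$$\inf_E\Phi\le N\big(d(T_iz,z)\big)\le\frac{4D}{\sqrt n}+2n\delta.$$

This proves (13).

*Step 3: from averages to all mappings.* Let $\eta$ be the right side of (13), which does not depend on $m$, $p$ or the chosen mappings. Put $g_T(x)=d(x,Tx)-\eta$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the functions $g_T$. By (13) and Jensen's inequality, $\inf_Eg\le0$ for every $g\in\mathcal C$. For bounded $\varphi:E\to\mathbb R$, define

$$Q(\varphi)=\inf_{g\in\mathcal C}\ \sup_E(\varphi-g).$$

Then $\inf\varphi\le Q(\varphi)\le\sup\varphi$, and $Q$ is sublinear. The Hahn–Banach theorem gives a linear functional $\mathbb M\le Q$. Since $\mathbb M\varphi\le\sup\varphi$ for all $\varphi$, it is a mean on $E$. Moreover, $\mathbb Mg_T\le Q(g_T)\le0$ for every $T\in\mathcal T$.

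With this mean, the identity mapping of $E$ is an $\eta$-invariant cloud, each $\tau_T$ being the identity. Its spread is at most $D$. Theorem 3.1 completes the proof. ∎

**Theorem 3.6.** *Let $E$ be a Hadamard space with $\operatorname{diam}E\le D$, and let $\mathcal T$ be a $\delta$-commuting family of $m$ mappings. Then, with an absolute constant $C$,*

$$\varepsilon(\mathcal T)\le C\min\big\{m^{1/4}(\delta D)^{1/2},\ (\delta D^2)^{1/3}\big\}.$$

**Proof.** The second bound is Theorem 3.5. Put $n_*=m^{-3/4}(D/\delta)^{1/2}$, so that

$$(\delta D^2/n_*)^{1/3}=mn_*\delta=m^{1/4}(\delta D)^{1/2}.$$

If $n_*<1$, the second bound implies the first. Otherwise choose a power of two with $n\le n_*<2n$. The family $\mathcal T_n$ is $n^2\delta$-commuting, so Theorem 3.5 gives $\varepsilon(\mathcal T_n)/n\le C(\delta D^2/n)^{1/3}$. Now apply Theorem 3.2 with $\Lambda=m$. ∎

**Remark 3.7.** For closed convex $E\subset\mathcal H$, the number $\varepsilon(\mathcal T)$ is exactly the uniform distance from $\mathcal T$ to the nonexpansive families that have a common fixed point. Indeed, given $x\in E$, the mapping $y\mapsto P_E(Ty+x-Tx)$ is nonexpansive, fixes $x$, and differs from $T$ by at most $\|x-Tx\|$. The reverse inequality is immediate. Our theorems therefore bound the change of data needed to restore (2).

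### 3.1. Approximate common solutions of variational inequality problems

Recall that $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

**Corollary 3.8.** *Let $E\subset\mathcal H$ be closed and convex. Let $A,B:E\to\mathcal H$ be $\alpha$- and $\beta$-inverse strongly monotone, with $\Omega_A$ and $\Omega_B$ nonempty. For $\gamma_1\in(0,2\alpha)$ and $\gamma_2\in(0,2\beta)$, put $S=P_E(I-\gamma_1A)$ and $R=P_E(I-\gamma_2B)$. If $\|SRx-RSx\|\le\delta$ on $E$, then, with an absolute constant $C$,*

$$\inf_{x\in E}\max\{\|x-Sx\|,\|x-Rx\|\}\le C\sqrt{\delta\operatorname{dist}(\Omega_A,\Omega_B)}.$$

**Proof.** The mappings $S$ and $R$ are nonexpansive, with fixed point sets $\Omega_A$ and $\Omega_B$. Apply Corollary 3.4. ∎

Now let $E$ be closed and affine, as in [16]. Let $\Pi$ be the orthogonal projection onto the subspace $E-E$, and put $a=\Pi A$ and $b=\Pi B$. Then $\Omega_A=a^{-1}(0)$ and $\Omega_B=b^{-1}(0)$. In this setting the step sizes can be eliminated.

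**Theorem 3.9.** *Let $E\subset\mathcal H$ be closed and affine, and let $A,B:E\to\mathcal H$ be monotone, Lipschitz and $C^1$. Let $K\subset E$ be a convex set that is forward invariant under both $\dot x=-a(x)$ and $\dot x=-b(x)$; for instance, $K=E$. Suppose that $x_A\in\Omega_A\cap K$, $x_B\in\Omega_B\cap K$ and*

$$\|b'(x)a(x)-a'(x)b(x)\|\le\chi\quad\text{for all }x\in K.$$

*Then, with an absolute constant $C$,*

$$\inf_{x\in K}\max\{\|a(x)\|,\|b(x)\|\}\le C\sqrt{\chi\,\|x_A-x_B\|}.$$

**Proof.** The fields $a$ and $b$ are monotone and $L$-Lipschitz for some $L$. Let $S_t$ and $R_t$, $t\ge0$, be the flows of $-a$ and $-b$. They are globally defined, $C^1$ and nonexpansive.

We first bound their commutator by the bracket, in the standard way (compare [17]). For $x\in K$, put $y=S_tx$ and $u_x(t)=S_t'(x)b(x)-b(y)$. Then $u_x(0)=0$, and the variational equation gives

$$\dot u_x=-a'(y)u_x+b'(y)a(y)-a'(y)b(y).$$

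Since $\langle a'(y)u_x,u_x\rangle\ge0$, it follows that $\|u_x(t)\|\le\chi t$. The curve $w(s)=S_tR_sx$ starts at $S_tx$ and satisfies $\dot w=-b(w)-u_{R_sx}(t)$. Comparing it with $R_sS_tx$ and using the monotonicity of $b$, we get

$$\|S_tR_sx-R_sS_tx\|\le\chi ts.$$

Thus $S_t$ and $R_t$ are $\chi t^2$-commuting on $K$, and they fix $x_A$ and $x_B$ respectively. By Corollary 3.4,

$$\inf_{x\in K}\max\{\|x-S_tx\|,\|x-R_tx\|\}\le Ct\sqrt{\chi\,\|x_A-x_B\|}.\tag{17}$$

Monotonicity also gives $\|S_sx-x\|\le s\|a(x)\|$. Hence $\|x-S_tx-ta(x)\|\le\frac12Lt^2\|a(x)\|$, and so

$$\|x-S_tx\|\ge t(1-Lt/2)\|a(x)\|.$$

The same holds for $R_t$ and $b$. Insert these bounds into (17), divide by $t$, and let $t\to0$. ∎

## 4. Examples

**Example 4.1 (the exponent $1/2$).** Let $\delta\le D$ and $t=\sqrt{\delta/D}$. On $[0,D]$, put

$$Sx=(1-t)x,\qquad Rx=(1-t)x+tD.$$

The fixed points are $0$ and $D$, and $|SRx-RSx|=t^2D=\delta$. Since $|Sx-Rx|=tD$, we have $\varepsilon(\{S,R\})\ge\frac12\sqrt{\delta D}$. So Corollary 3.4 is sharp up to its constant. The operators $Ax=tx$ and $Bx=t(x-D)$ on $\mathbb R$ show the same for Corollary 3.8, with $\gamma_1=\gamma_2=1$, and for Theorem 3.9.

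**Example 4.2 (many mappings).** Let $m\ge2$, $0<t\le1$ and $\lambda=m/(m+2t)\ge1/2$. In $\ell_q^m$, put

$$E=\Big\{x\in[0,1]^m:\sum_jx_j\le\frac m2\Big\},\qquad T_ix=\lambda\big(x+t(1-x_i)e_i\big).$$

Each $T_i$ is affine. Its linear part is diagonal with entries in $[0,1]$, so it is nonexpansive. It maps $E$ into $E$ because $\lambda(m/2+t)=m/2$. For $i\ne j$,

$$T_iT_jx-T_jT_ix=\lambda(1-\lambda)t\,(e_i-e_j).$$

The family is therefore $(4t^2/m)$-commuting.

Every $x\in E$ has a coordinate $x_i\le1/2$. For $j\ne i$, the $i$th coordinate of $T_ix-T_jx$ equals $\lambda t(1-x_i)\ge t/4$. Hence $\varepsilon(\mathcal T)\ge t/8$.

Now let $\delta\le D$ and $m_*=(4D/\delta)^{q/(q+1)}>2$. Dilate the example by $Dm^{-1/q}$, so that its diameter is at most $D$. If $m\le m_*$, we may take

$$t=\tfrac12(\delta/D)^{1/2}m^{(q+1)/(2q)}\le1.$$

The dilated family is then $\delta$-commuting, with $\varepsilon(\mathcal T)\ge\frac1{16}m^{(q-1)/(2q)}(\delta D)^{1/2}$. If $m>m_*$, use the construction with $\lfloor m_*\rfloor\ge(D/\delta)^{q/(q+1)}$ mappings instead. In both cases, some $\delta$-commuting family of at most $m$ affine mappings satisfies

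$$\varepsilon(\mathcal T)\ge\frac1{16}\min\big\{m^{(q-1)/(2q)}(\delta D)^{1/2},\ (\delta D^q)^{1/(q+1)}\big\}.$$

For $q=2$, this matches Theorem 3.6 for all $m\ge2$ and $\delta\le D$. For large $m$, it matches Theorem 3.5 in $\ell_q$. The space $L^p[0,1]$ contains isometric copies of both $\ell_p^m$ and $\ell_2^m$, so the optimal exponent there is $1/(1+\max\{2,p\})$ for $1<p<\infty$.

Finally, equip the undilated example with the maximum norm and take $t=1$. Its diameter is $1$, its commutators are at most $4/m$, and $\varepsilon(\mathcal T)\ge1/8$. Thus some geometric assumption is necessary in Theorem 3.5.

**Example 4.3 (averaging the mappings does not suffice).** In $\mathbb C=\mathbb R^2$, let $0<\phi<\pi/2$ and

$$Sz=e^{\mathrm i\phi}z,\qquad Rz=1+e^{-\mathrm i\phi}(z-1).$$

The fixed points are $0$ and $1$. The pair is $\delta$-commuting with $\delta=|1-e^{\mathrm i\phi}|^2$, and the point $0$ has joint residual $\sqrt\delta$.

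The average $(S+R)/2$ is a contraction with factor $\cos\phi$ and fixed point $z_*=(1-e^{-\mathrm i\phi})/\delta$. Run (1) with $\varrho_j=1/2$, $\varsigma_j\to0$ and $\theta_j|\mu_j-\mu_{j-1}|\to0$. Then

$$|\mu_{j+1}-z_*|\le(\cos\phi+o(1))\,|\mu_j-z_*|+o(1),$$

so $\mu_j\to z_*$. Yet $|z_*-Sz_*|=1$, however small $\delta$ is.

## 5. Conclusion

We have given Browder's common fixed point theorem a quantitative form in uniformly convex Banach spaces of power type and in Hadamard spaces. For a fixed finite number of mappings with bounded orbits, the inconsistency is at most of the order of the square root of the commutator. For arbitrary families on bounded domains, the exponent is $1/(q+1)$. For Hilbert and Hadamard spaces, we determined the worst-case order throughout the transition between these two regimes. The square-root estimate also gives a Lie bracket criterion for two smooth, solvable, monotone VIPs on an affine set to be nearly consistent.

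These are existence results, and we make no claim that Algorithm 1 is computationally efficient. We have not determined the best constants, or the exact dependence on $m$ in $L^p$ for $p\ne2$.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A 280 (1975), pp. 1511–1514.

[2] K. Ball, E.A. Carlen, and E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994), pp. 463–482.

[3] H.H. Bauschke, V. Martín-Márquez, S.M. Moffat, and X. Wang, *Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular*, Fixed Point Theory Appl. 2012 (2012), Article 53.

[4] F.E. Browder, *Nonexpansive nonlinear operators in a Banach space*, Proc. Natl. Acad. Sci. USA 54 (1965), pp. 1041–1044.

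[5] R.E. Bruck, *A common fixed point theorem for a commuting family of nonexpansive mappings*, Pacific J. Math. 53 (1974), pp. 59–71.

[6] R.E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. 32 (1979), pp. 107–116.

[7] P.L. Combettes and Z.C. Woodstock, *A variational inequality model for the construction of signals from inconsistent nonlinear equations*, arXiv:2105.07380, 2021.

[8] R. DeMarr, *Common fixed points for commuting contraction mappings*, Pacific J. Math. 13 (1963), pp. 1139–1141.

[9] J. Dixmier, *Les moyennes invariantes dans les semi-groupes et leurs applications*, Acta Sci. Math. (Szeged) 12 (1950), pp. 213–227.

[10] P. Enflo, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat. 8 (1969), pp. 103–105.

[11] A. Es-Sahib and H. Heinich, *Barycentre canonique pour un espace métrique à courbure négative*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 355–370.

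[12] A. Eskenazis, M. Mendel, and A. Naor, *Nonpositive curvature is not coarsely universal*, Invent. Math. 217 (2019), pp. 833–886.

[13] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), pp. 46–55.

[14] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975), pp. 326–350.

[15] X. Qin, S.Y. Cho, and H. Zhou, *Common fixed points of a pair of nonexpansive mappings with applications to convex feasibility problems*, Glasgow Math. J. 52 (2010), pp. 241–252.

[16] M. Ram, M. Kumar, and V.K. Singh, *An inertial iterative method for common solution of a pair of variational inequality problems*, Int. J. Comput. Math. (2025), doi:10.1080/00207160.2025.2572736.

[17] F. Rampazzo and H.J. Sussmann, *Commutators of flow maps of nonsmooth vector fields*, J. Differential Equations 232 (2007), pp. 134–175.

[18] A. Sipoş, *Quantitative inconsistent feasibility for averaged mappings*, arXiv:2001.01513, 2020.

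[19] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. 338 (2003), pp. 357–390.

[20] D. Voiculescu, *Asymptotically commuting finite rank unitary operators without commuting approximants*, Acta Sci. Math. (Szeged) 45 (1983), pp. 429–431.
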